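# Short proofs for the recovery of multiple subspaces by geometric $l_p$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerman and Zhang considered samples from a mixture of $K$ linear subspaces and outliers, fitted by minimizing the sum of $p$th powers of distances to $K$ subspaces. Their theorems give exact recovery for $0<p\le1$, near recovery under noise, and generic failure for $p>1$ and $K>1$. We give short, self-contained proofs of all three, with the original recovery thresholds and error bound. The recovery theorems follow from one deterministic inequality that holds at every scale. The failure theorem follows from one comparison of Voronoi regions that works in every dimension. The latter argument also avoids a lemma of the original proof that is incorrect as stated.

## 1. Introduction

Hybrid linear modeling (HLM) describes a data set $\mathcal X\subset\mathbb R^D$ of size $N$ by a tuple $\mathbf L=(L_1,\dots,L_K)$ of $d$-dimensional linear subspaces. A basic estimator of this tuple minimizes the energy

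$$
e(\mathcal X,\mathbf L)=\frac1N\sum_{x\in\mathcal X}e(x,\mathbf L),\qquad e(x,\mathbf L)=\min_{1\le j\le K}\operatorname{dist}(x,L_j)^p. \tag{1}
$$

According to Lerman and Zhang [6], its robustness to outliers has a phase transition at $p=1$. Their treatment of $p\le1$ combines an estimate in expectation, calculus along geodesics near the true subspaces, and a covering of the rest of the parameter space. Their treatment of $p>1$ splits into cases according to $d$ and requires a long sensitivity analysis of Voronoi regions. The purpose of this paper is to establish both sides of the transition without these steps.

### 1.1. Background and related work

The energy (1) is the objective of the $K$-subspaces algorithm when $p=2$, and of Median $K$-flats [13] when $p=1$. Later guarantees for multiple subspaces concern other estimators [10] or the least squares problem under other models [8, 11]. For a single subspace, see [5, 7, 9] and the survey [4]. We know of no proof of the theorems below other than that of [6], which imports several steps from [7].

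Several of our ideas come from [6] and [7]. For $p\le1$, these are the inequalities (2) and (3), the matching of true and fitted subspaces [6, Proposition 2.1], the union bound behind the constant $\tau_0$ [6, Lemma 2.1], and the treatment of noise as a perturbation. For $p>1$, they are the first-order condition on a Voronoi region and the comparison of two such regions by a sign argument [6, Sections 4.3–4.5]. We prove everything that we take from these papers.

The simplification has two sources.

For $p\le1$, we factor out the distance to the true subspaces *before* applying concentration. What remains is a statistic of unit vectors, so small and large distances need no separate probabilistic treatment. This statistic is a $K$-vector version of the permeance statistic of Lerman, McCoy, Tropp and Zhang [5].

For $p>1$, we move one subspace by multiplying the sines of all its principal angles with another by a common factor. Along these curves, the sign argument that [6] uses for lines works in every dimension. Our coordinates are a form of the classical description of two subspaces [2].

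### 1.2. Basic conventions and notation

Throughout, $1\le d<D$, and $\mathbb B$ is the closed unit ball of $\mathbb R^D$. The Grassmannian $\mathrm G(D,d)$ carries the invariant probability measure $\gamma_{D,d}$ and the geodesic metric [12]

$$
\operatorname{dist_G}(L,L')=(\theta_1^2+\dots+\theta_d^2)^{1/2},
$$

where $\theta_1\ge\dots\ge\theta_d$ are the principal angles. The distance between two tuples is the largest distance between corresponding entries. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-N/C}$ for some $C$ not depending on $N$.

We use two standard facts on principal angles [1]. The orthogonal projectors satisfy $\|P_L-P_{L'}\|=\sin\theta_1$. Also, $L$ has an orthonormal basis $(v_k)$ with $\operatorname{dist}(x,L')^2=\sum_k(x^Tv_k)^2\sin^2\theta_k$ for $x\in L$. The first fact gives

$$
|\operatorname{dist}(x,L)-\operatorname{dist}(x,L')|\le\operatorname{dist_G}(L,L')\qquad(x\in\mathbb B). \tag{2}
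$$

Put $c=2/(\pi\sqrt d)$. Since $\sin\theta_1\ge2\theta_1/\pi\ge c\operatorname{dist_G}(L,L')$, the second fact gives a unit vector $v\in L$ with

$$
\operatorname{dist}(x,L')\ge c\,\operatorname{dist_G}(L,L')\,|x^Tv|\qquad(x\in L). \tag{3}
$$

We also use

$$
|s^p-t^p|\le
\begin{cases}|s-t|^p,&0<p\le1,\quad s,t\ge0,\\ p\,|s-t|,&p>1,\quad s,t\in[0,1].\end{cases} \tag{4}
$$

Our only probabilistic tool is Hoeffding's inequality [3]. For $N$ i.i.d. variables in an interval of length $\ell$, it bounds by $\exp(-2N\eta^2/\ell^2)$ the probability that their average deviates from its mean by at least $\eta$ in a given direction.

### 1.3. Setting of this paper

Let $\mathbf L^*=(L_1^*,\dots,L_K^*)$ consist of distinct subspaces in $\mathrm G(D,d)$. The data set $\mathcal X$ is an i.i.d. sample of size $N$ from

$$
\mu_\varepsilon=\alpha_0\mu_0+\sum_{i=1}^K\alpha_i\,\mu_i\times\nu_{i,\varepsilon}.
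$$

The weights sum to one, with $\alpha_0\ge0$ and $\alpha_i>0$ for $i\ge1$. The outlier distribution $\mu_0$ is supported in $\mathbb B$, and the inlier distribution $\mu_i$ in $L_i^*\cap\mathbb B$. The noise distribution $\nu_{i,\varepsilon}$ has bounded support in $L_i^{*\perp}$ and satisfies $\int\|z\|^q\,d\nu_{i,\varepsilon}\le\varepsilon^q$ for $0<q\le1$. The noiseless mixture is denoted by $\mu=\sum_{i=0}^K\alpha_i\mu_i$. We set

$$
\alpha=\min_{i\ge1}\alpha_i,\qquad \Delta=\min_{i\ne j}\operatorname{dist_G}(L_i^*,L_j^*),
$$

with $\Delta=\infty$ if $K=1$. There are two models, both taken from [6].

In the *weakly spherically symmetric HLM model*, $\mu_1,\dots,\mu_K$ are rotated copies of one distribution. This distribution is spherically symmetric within its subspace and has mass $m<1$ at the origin. For a unit vector $v\in L_i^*$, the function $\psi(t)=\mu_i(|x^Tv|<t)$ depends on neither $i$ nor $v$. The constant of [6] is

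$$
\tau_0=\frac{(1-m)\,2^{p-1}t_0^p}{(\pi\sqrt d)^p}=\frac{1-m}{2}(ct_0)^p,\qquad t_0=\psi^{-1}\Big(m+\frac{1-m}{2K}\Big). \tag{5}
$$

If $\psi$ is not invertible, $\psi^{-1}(y)$ means the largest $t$ with $\psi(t)\le y$. This defines a positive $t_0$, since $\psi$ is left-continuous and $\psi(0+)=m$.

In the *weak HLM model*, the inlier distributions need only satisfy $\mu_i(\{0\})<1$. The mixture $\mu_\varepsilon$ is supported in $\mathbb B$. For some $r>0$, Lebesgue measure on $r\mathbb B$ is absolutely continuous with respect to $\mu_0$. In particular,

$$
\mu_0(V)>0\quad\text{for every nonempty open cone }V\subseteq\mathbb R^D. \tag{6}
$$

### 1.4. Main theory

The following are Theorems 1.1–1.3 of [6]. The first concerns exact recovery.

**Theorem 1.1.** *In the weakly spherically symmetric HLM model, let $\varepsilon=0$, $0<p\le1$ and*

$$
\alpha_0<\tau_0\,\alpha\min\{1,(\Delta/2)^p\}. \tag{7}
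$$

*Then w.o.p. the global minimizers of (1) are exactly the permutations of $\mathbf L^*$.*

The second bounds the effect of noise.

**Theorem 1.2.** *In the weakly spherically symmetric HLM model, let $\varepsilon>0$, $0<p\le1$ and*

$$
3\varepsilon^p<\tau_0\,\alpha\min\{1,(\Delta/2)^p\}-\alpha_0. \tag{8}
$$

*Then w.o.p. every global minimizer of (1) is at distance less than*

$$
f=3^{1/p}(\tau_0\alpha-\alpha_0)^{-1/p}\,\varepsilon
$$

*from a permutation of $\mathbf L^*$.*

The third excludes even near recovery when $p>1$.

**Theorem 1.3.** *Let $p>1$ and $K>1$, and fix an outlier distribution $\mu_0$ as in the weak HLM model. The following holds for $\gamma_{D,d}^K$-almost every $\mathbf L^*$. For any inlier distributions and any weights with $\alpha_0>0$, there are $\delta_0,\kappa_0>0$, independent of $N$, such that in the weak HLM model with $0\le\varepsilon<\delta_0$, w.o.p. every global minimizer of (1) is at distance greater than $\kappa_0$ from every permutation of $\mathbf L^*$.*

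This statement spells out two conventions used in the proof in [6]: outliers are present, and $\mu_0$ does not vary with $\mathbf L^*$. Neither can be dropped (Section 5.3).

### 1.5. Structure of the paper

Sections 2, 3 and 4 contain the proofs of the three theorems in turn. Section 5 comments on the hypotheses and on the original argument. The proofs do not depend on it.

## 2. Proof of Theorem 1.1

### 2.1. Preliminaries

Let $\mathcal X_i$ consist of the sample points drawn from component $i$. For $i\ge1$ and unit vectors $v_1,\dots,v_K\in L_i^*$, put

$$
S_i(v_1,\dots,v_K)=\frac{c^p}{N}\sum_{x\in\mathcal X_i}\min_j|x^Tv_j|^p.
$$

The sample enters the proof only through the two numbers

$$
a=\min_{i\ge1}\ \min_{v_1,\dots,v_K}S_i(v_1,\dots,v_K),\qquad b=|\mathcal X_0|/N.
$$

### 2.2. Auxiliary lemmata

The first lemma is deterministic.

**Lemma 2.1.** *For $\mathbf L\in\mathrm G(D,d)^K$, let $\rho=\max_i\min_j\operatorname{dist_G}(L_i^*,L_j)$. Then*

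$$
e(\mathcal X,\mathbf L)-e(\mathcal X,\mathbf L^*)\ge
\begin{cases}(a-b)\rho^p,&\rho<\Delta/2,\\ a(\Delta/2)^p-b,&\rho\ge\Delta/2.\end{cases} \tag{9}
$$

*In the first case, $\mathbf L$ is within distance $\rho$ of a permutation of $\mathbf L^*$.*

*Proof.* Choose $i$ such that $\operatorname{dist_G}(L_i^*,L_j)\ge\rho$ for all $j$. By (3), there are unit vectors $v_j\in L_i^*$ with

$$
e(x,\mathbf L)\ge\rho^pc^p\min_j|x^Tv_j|^p\qquad(x\in L_i^*).
$$

All inliers have zero energy at $\mathbf L^*$, so together they contribute at least $a\rho^p$ to the left side of (9). The outliers contribute at least $-b$, because $0\le e(x,\cdot)\le1$ for $x\in\mathbb B$. This proves the second case.

If $\rho<\Delta/2$, each true subspace is within $\rho$ of some $L_j$, and by the triangle inequality no $L_j$ is within $\rho$ of two of them. This gives the asserted permutation. By (2) and (4), the outliers now contribute at least $-b\rho^p$. ∎

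**Lemma 2.2.** *For every $\eta\in(0,1)$, w.o.p. $a\ge\tau_0\alpha-\eta$ and $b\le\alpha_0+\eta$.*

*Proof.* Fix $i\ge1$ and unit vectors $v_1,\dots,v_K\in L_i^*$. By (5), each set $\{x\ne0:|x^Tv_j|<t_0\}$ has $\mu_i$-measure at most $(1-m)/(2K)$. Hence $\min_j|x^Tv_j|\ge t_0$ on a set of $\mu_i$-measure at least $(1-m)/2$, and

$$
\mathbb E\,S_i(v_1,\dots,v_K)\ge\tau_0\alpha. \tag{10}
$$

Let $h=(\eta/2)^{1/p}$, and fix a finite $h$-net of the unit sphere of each $L_i^*$. Each value of $S_i$, and also $b$, is an average of $N$ i.i.d. variables in $[0,1]$. By Hoeffding's inequality and a finite union bound, w.o.p. we have $b\le\alpha_0+\eta$ and $S_i\ge\tau_0\alpha-\eta/2$ for all $i$ and all $K$-tuples of net points. By (4), moving each $v_j$ by at most $h$ changes $S_i$ by at most $h^p=\eta/2$. ∎

### 2.3. Conclusion of Theorem 1.1

By (7) and Lemma 2.2 with $\eta$ small, w.o.p. $a>b$ and, if $K>1$, $a(\Delta/2)^p>b$. The right side of (9) is then positive unless $\rho=0$. In that case $\mathbf L$ is a permutation of $\mathbf L^*$. ∎

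## 3. Proof of Theorem 1.2

Write each point of component $i\ge1$ as $x=y+z$, where $y\in L_i^*$ and $z$ is the noise. For outliers, put $y=x$ and $z=0$. The points $y$ form an i.i.d. sample $\mathcal X'$ from $\mu$. By (4) and Hoeffding's inequality, w.o.p.

$$
\sup_{\mathbf L}|e(\mathcal X,\mathbf L)-e(\mathcal X',\mathbf L)|\le\frac1N\sum\|z\|^p\le\tfrac54\varepsilon^p.
$$

Every minimizer $\mathbf L$ of $e(\mathcal X,\cdot)$ then satisfies

$$
e(\mathcal X',\mathbf L)-e(\mathcal X',\mathbf L^*)\le\tfrac52\varepsilon^p. \tag{11}
$$

Now apply Section 2 to $\mathcal X'$. By (8) and Lemma 2.2 with $\eta$ small, w.o.p.

$$
a-b>\tfrac56(\tau_0\alpha-\alpha_0)\qquad\text{and, if }K>1,\qquad a(\Delta/2)^p-b>3\varepsilon^p.
$$

Thus (11) excludes the second case of (9). In the first case, $\mathbf L$ is within $\rho$ of a permutation of $\mathbf L^*$, and

$$
\rho^p\le\frac{5\varepsilon^p}{2(a-b)}<\frac{3\varepsilon^p}{\tau_0\alpha-\alpha_0}=f^p.\qquad∎
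$$

## 4. Proof of Theorem 1.3

### 4.1. Preliminaries

Fix $L_1^*$. Choose orthonormal coordinates $x=(u,w)\in\mathbb R^d\times\mathbb R^{D-d}$ in which $L_1^*=\{w=0\}$. Define the Voronoi region of $L_1^*$ and a $(D-d)\times d$ matrix by

$$
Y=\{x:\|w\|<\operatorname{dist}(x,L_j^*)\text{ for all }j\ge2\},\qquad M=\int_Y\|w\|^{p-2}\,wu^T\,d\mu_0.
$$

The integrand is taken to be zero at $w=0$, which makes it continuous because $p>1$.

Section 4.2 derives the conclusion of the theorem from $M\ne0$. Sections 4.3 and 4.4 show that $M\ne0$ for almost every $(L_2^*,\dots,L_K^*)$. Since $L_1^*$ is arbitrary, the theorem then follows from Fubini's theorem. All exceptional sets here are Borel, as the integrand and the indicator of $Y$ are jointly Borel in $x$ and the subspaces.

### 4.2. Reduction of Theorem 1.3 to the condition $M\ne0$

Suppose that $M\ne0$, and let $F(\mathbf L)=\mathbb E_\mu\,e(x,\mathbf L)$. Form $\mathbf L^s$ from $\mathbf L^*$ by replacing $L_1^*$ with $\{(u,sMu):u\in\mathbb R^d\}$. A point outside $Y$ has a nearest subspace among $L_2^*,\dots,L_K^*$, so its energy does not increase. Therefore

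$$
F(\mathbf L^s)-F(\mathbf L^*)\le\int_Y\big(\|w-sMu\|^p-\|w\|^p\big)\,d\mu.
$$

The right side vanishes at $s=0$. Since $\|\cdot\|^p$ is continuously differentiable and $\mu$ has bounded support, its derivative there is

$$
-p\int_Y\|w\|^{p-2}\,w^TMu\,d\mu=-p\,\alpha_0\operatorname{tr}(M^TM)<0.
$$

The inliers drop out because $w=0$ on $L_1^*$ and $Y$ misses the other subspaces. We can thus fix $s>0$ with $g=F(\mathbf L^*)-F(\mathbf L^s)>0$. Set

$$
\delta_0=\kappa_0=g/(4p).
$$

By (4) and the bound on the first moment of the noise, replacing $\mu$ with $\mu_\varepsilon$ changes each expected energy by at most $p\varepsilon$. For $\varepsilon<\delta_0$, the variable $e(x,\mathbf L^*)-e(x,\mathbf L^s)\in[-1,1]$ therefore has $\mu_\varepsilon$-mean greater than $g/2$. With probability at least $1-\exp(-Ng^2/32)$, its sample average exceeds $g/4=p\kappa_0$.

On this event, (2) and (4) show that every $\mathbf L$ within $\kappa_0$ of a permutation of $\mathbf L^*$ satisfies

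$$
e(\mathcal X,\mathbf L)\ge e(\mathcal X,\mathbf L^*)-p\kappa_0>e(\mathcal X,\mathbf L^s).
$$

No such $\mathbf L$ is a minimizer.

### 4.3. Comparison of Voronoi regions along a ray

For a $(D-d)\times d$ matrix $B$ with operator norm $\|B\|<1$, let $L(B)$ be the span of the orthonormal columns of

$$
\begin{pmatrix}(I-B^TB)^{1/2}\\ B\end{pmatrix}.
$$

This subspace is the graph of $G=B(I-B^TB)^{-1/2}$, and conversely $B=G(I+G^TG)^{-1/2}$. Hence $B\mapsto L(B)$ is a diffeomorphism onto the set of graphs over $L_1^*$, which is open and of full measure in $\mathrm G(D,d)$. We may therefore write $L_j^*=L(B_j)$ for $j\ge2$ and use Lebesgue measure on the matrices $B_j$.

The projection of $x$ onto $L(B)$ has norm $\|(I-B^TB)^{1/2}u+B^Tw\|$. Expanding its square gives

$$
q_B(x):=\operatorname{dist}(x,L(B))^2-\|w\|^2=\|Bu\|^2-\|B^Tw\|^2-2w^TB(I-B^TB)^{1/2}u. \tag{12}
$$

In this notation, $Y=\{x:q_{B_j}(x)>0\text{ for all }j\ge2\}$.

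Fix $j\ge2$ and the matrices $B_k$ with $k\ne j$. They determine the open cone

$$
U=\{x:q_{B_k}(x)>0\text{ for all }k\ne1,j\},
$$

which is $\mathbb R^D$ if $K=2$. Fix $B\ne0$ and let $B_j=tB$, where $0<t<1/\|B\|$. Write $Y_t=U\cap\{q_{tB}>0\}$ and $M_t$ for the resulting region and matrix.

**Lemma 4.1.** *Let $s,t\in(0,1/\|B\|)$. If $q_{sB}(x)<0<q_{tB}(x)$ for some $x\in U$, then $M_s\ne M_t$.*

*Proof.* The first two terms on the right of (12) are homogeneous of degree two in $B$. They cancel in the following difference, which leaves

$$
t^{-2}q_{tB}(x)-s^{-2}q_{sB}(x)=w^TAu
$$

for a matrix $A$ independent of $x$. The left side is positive on $Y_t\setminus Y_s$ and negative on $Y_s\setminus Y_t$. Consequently,

$$
\operatorname{tr}\big(A^T(M_t-M_s)\big)=\int_{Y_t\triangle Y_s}\|w\|^{p-2}\,|w^TAu|\,d\mu_0,
$$

and the integrand is positive on all of $Y_t\triangle Y_s$. This set contains the nonempty open cone $U\cap\{q_{sB}<0<q_{tB}\}$. By (6), the integral is positive. ∎

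### 4.4. Conclusion of Theorem 1.3

We find the point required by Lemma 4.1 on one fixed half-line. Choose unit vectors $u_0\in\mathbb R^d$ and $w_0\in\mathbb R^{D-d}$, and let $x_\lambda=(u_0,\lambda w_0)$ for $\lambda\ge0$. Call $B$ *regular* if $w_0^TBu_0\ne0$. Almost every $B$ is regular.

For regular $B$, (12) shows that $q_B(x_\lambda)$ is a quadratic polynomial in $\lambda$ with constant term $\|Bu_0\|^2>0$ and leading coefficient $-\|B^Tw_0\|^2<0$. It therefore has a unique positive root $\lambda(B)$, which depends continuously on $B$. It is positive on $[0,\lambda(B))$ and negative on $(\lambda(B),\infty)$.

For $2\le j\le K$, let $E_j$ be the set of tuples $(B_2,\dots,B_K)$ of regular matrices such that

$$
M=0\qquad\text{and}\qquad\lambda(B_j)=\min_{k\ge2}\lambda(B_k).
$$

It suffices to show that each $E_j$ is null. Fix regular matrices $B_k$ for $k\ne j$, and a regular $B$. Let $T$ be the set of $t\in(0,1/\|B\|)$ for which $B_j=tB$ gives a tuple in $E_j$. We claim that $T$ is countable.

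Suppose that $s,t\in T$ and $\lambda(sB)<\lambda(tB)$. Choose $\lambda$ strictly between these two values. Then $q_{sB}(x_\lambda)<0<q_{tB}(x_\lambda)$. Also $x_\lambda\in U$, because $\lambda<\lambda(tB)\le\lambda(B_k)$ for $k\ne1,j$. Lemma 4.1 now contradicts $M_s=M_t=0$.

Thus, if $T$ is nonempty, $\lambda(tB)$ takes a single value $\lambda_0>0$ on $T$. So $T$ consists of zeros of the function $t\mapsto q_{tB}(x_{\lambda_0})$. By (12) and the binomial series, this function is real analytic for $|t|<1/\|B\|$. Its derivative at $t=0$ is $-2\lambda_0w_0^TBu_0\ne0$. Its zeros are therefore isolated, which proves the claim.

By polar coordinates in $B_j$, the section of $E_j$ determined by the other matrices is null. By Fubini's theorem, $E_j$ is null. ∎

## 5. Discussion

### 5.1. Sample size and more general distributions

The nets in Lemma 2.2 can be chosen with at most $(3/h)^d$ points. With $\eta$ as in Section 2.3 and $h=(\eta/2)^{1/p}$, the failure probability in Theorem 1.1 is thus at most

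$$
\big(1+K(3/h)^{dK}\big)\exp(-N\eta^2/2).
$$

This bound does not involve $D$. Only the number of outliers was used, so their positions in $\mathbb B$ may be chosen by an adversary who sees the inliers.

Spherical symmetry was used only in (10). Theorems 1.1 and 1.2 therefore hold for arbitrary inlier distributions on $L_i^*\cap\mathbb B$, with $\tau_0$ replaced by

$$
c^p\min_{i\ge1}\ \min_{v_1,\dots,v_K}\ \mathbb E_{\mu_i}\min_j|x^Tv_j|^p,
$$

where the $v_j$ range over unit vectors of $L_i^*$. By compactness, this number is positive exactly when no $\mu_i$ is concentrated on a union of $K$ linear hyperplanes of $L_i^*$.

### 5.2. A remark on the original argument for $p>1$

For $1<d<D-1$, the proof in [6] compares subspaces whose projectors have the same diagonal blocks with respect to $L_1^*\oplus L_1^{*\perp}$. Lemma 4.3 of [6] asserts that infinitely many subspaces share these blocks with $L_2^*$. Its hypotheses are that $L_2^*$ is not orthogonal to $L_1^*$ and that $d-\dim(L_1^*\cap L_2^*)\ge2$.

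This fails for $D=4$, $d=2$ and $L_2^*=L(\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$ and $0<\sigma_1<\sigma_2<1$. A subspace with the same blocks is a graph over $L_1^*$, since the upper block is invertible. It is therefore some $L(B)$, whose diagonal blocks are $I-B^TB$ and $BB^T$. From $B^TB=BB^T=\Sigma^2$ we get $B\Sigma^2=\Sigma^2B$, so $B=\operatorname{diag}(\pm\sigma_1,\pm\sigma_2)$. There are only four such subspaces.

Our Lemma 4.1 needs the diagonal blocks of the two forms $q_{sB}$ and $q_{tB}$ only to be *proportional*. This holds along a whole ray, which provides the continuous parameter that the measure argument requires.

### 5.3. The conventions in Theorem 1.3

If $\alpha_0=\varepsilon=0$, then $\mathbf L^*$ has zero energy and is a minimizer. So the assumption $\alpha_0>0$ is necessary.

The outlier distribution also cannot be chosen after $\mathbf L^*$. Take $D=K=p=2$, $d=1$, $\varepsilon=0$ and symmetric inliers with equal weights. Each line cuts its Voronoi region into two double sectors, on which $uw$ has opposite signs in that line's coordinates. Give $\mu_0$ a positive constant density on each of these four parts of the disc, with the constants chosen so that $M=0$ for both lines.

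As a function of the two angles, the expected outlier energy then has a gradient that is Lipschitz near $\mathbf L^*$ and vanishes at $\mathbf L^*$. It can thus fall below its value at $\mathbf L^*$ by at most $C\rho^2$. The inliers contribute at least $\tau_0\alpha\rho^2$ to $F$, by (3) and (10), which hold for all $p>0$. For small $\alpha_0$, the permutations of $\mathbf L^*$ are therefore the only minimizers of $F$. By the uniform law of large numbers, the sample minimizers converge to them.
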